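\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}

\begin{document}

\title{Semiparametric Dynamic Logit Model with Endogenous Networks and Idiosyncratic Latent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a fixed-effects dynamic logit in which a moving latent index affects both the outcome and a dense network, whose links also depend on past outcomes in an unknown way. Gueyap Kounga (2026) identifies the model when the latent term changes equally for agents of the same network type and then stays constant for a wave, along with the covariates. I obtain identification without common changes, a stable wave, or stable covariates. The latent term must be a continuous function of the network type, types must be comparable across waves, and two support conditions must hold: any index value can be reached from any other, and certain orderings of the covariates occur. The slopes, state dependence, and the latent term up to a constant are then identified. Four waves suffice with finitely many index values or a weak tightness condition on the fixed effects, and five suffice without either. Three waves are in general not enough. The support conditions can be replaced by a necessary and sufficient rank condition in long finite panels with bounded indices and no new transitions at late dates. When the link function has no symmetry, a minimum distance estimator is consistent under a Lipschitz bound. With finitely many types it is root-$n$ asymptotically normal, also for continuous covariates.
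\end{abstract}

\noindent\textit{Keywords:} Dynamic logit, endogenous networks, state dependence, time-varying heterogeneity, conditional moment restrictions.

\medskip
\noindent\textit{JEL Classification:} C14, C23, C25, D85.

\section{Introduction}

A student who smoked last year will probably smoke this year. The reason may be habit. It may also be an appetite for risk, which the researcher does not see but which leaves a trace in the student's choice of friends. Such traits change during adolescence, and they change differently for different people: two students who are alike at thirteen need not be alike at fifteen. Smoking itself also changes whom a student befriends. A researcher who wants to separate habit from heterogeneity with friendship data must deal with both facts.

\citet{gueyap2026} proposes a model for this problem. A binary outcome depends on covariates, its own lag, a fixed effect, and an unknown function $\lambda$ of a latent index $w_{it}$. Links form according to an unknown function of the two agents' indices and lagged outcomes. His main theorem identifies the slope $\beta$ and the state dependence coefficient $\alpha$ under three restrictions on the dynamics. The change in $\lambda(w_{it})$ between two waves is the same for all agents of a network type, $\lambda(w_{it})$ does not change at all in the next wave, and some agents have stable covariates in that wave. Individual innovations to the latent term are excluded, so an autoregressive index is not covered, and his estimators are biased in a simulation with such innovations.

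This paper identifies the same model without any of the three restrictions. The index may follow any stochastic process, correlated with the covariates and the fixed effect, provided that every value can be reached from every other between two given dates. Covariate stability is replaced by the requirement that certain orderings of the covariates over time occur. Theorem~\ref{thm:id} shows that $\beta$ and $\alpha$ are then identified. It also recovers $\lambda(w_{it})$ up to one additive constant, whereas the earlier result recovers only its common change. Four waves after the initial outcome are enough if the index takes finitely many values or the fixed effects satisfy a weak tightness condition. Five are enough with a continuous index and unrestricted fixed effects.

The obstacle is the effect of past outcomes on links. The network shows which of last year's smokers resemble one another, and which non-smokers do. It does not show which smoker has the same index as a given non-smoker. Removing a fixed effect requires comparing different outcome histories, and the latent path cannot be held fixed across them. I use a moment function of four dates that remains valid after conditioning on the network types at the first and the third. Under a false parameter value, its mean is a positive combination of differences between errors in the fitted index. Take the agents whose first type has the largest error and whose third type has the smallest. For them all of these differences have the same sign, whatever their types at the other two dates, so the false value is rejected.

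The result has a price, and its assumptions neither imply nor follow from those of \citet{gueyap2026}. I assume, as \citet{auerbach2022} does, that agents of the same network type have the same value of $\lambda$, although their fixed effects may differ. Types must be comparable across waves, which is automatic when the index has a fixed support and the link function has no symmetry. I also use one more wave. Proposition~\ref{prop:three} shows that this wave is needed: with three waves, two structures with full support can generate the same data while differing in both $\beta$ and $\alpha$. Theorem~\ref{thm:long} treats latent processes without full support, including deterministic ones. If the index of the outcome equation is bounded and no new transitions appear late in the panel, a finite number of waves identifies $\alpha$, and identifies $\beta$ exactly when a linear rank condition holds.

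For link functions without symmetries, I give a minimum distance estimator. It is consistent with continuous types under a known Lipschitz bound (Theorem~\ref{thm:cons}). With finitely many types it is root-$n$ asymptotically normal (Theorem~\ref{thm:norm}), and it does not need the atom of stable covariates on which the earlier distribution theory rests. The paper is theoretical and reports no simulations.

Section~\ref{sec:lit} discusses related work and Section~\ref{sec:model} states the model. Section~\ref{sec:id} contains the identification results, Sections~\ref{sec:est} and~\ref{sec:asy} treat estimation, and Section~\ref{sec:concl} concludes. The remaining proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

The paper draws on work on fixed-effects logit models, on feedback in panels, and on networks as controls for unobservables.

In the first literature, \citet{honore2000} extend the conditional likelihood of \citet{chamberlain1980} to dynamic models by selecting agents with stable covariates. \citet{kitazawa2022} and \citet{honore2025} find moment conditions that need no such selection. \citet{kruiniger2020}, \citet{dobronyi2021}, and \citet{dano2023} characterize the space of these conditions. For a given latent path, my moment function is an element of that known space. What is new is the choice of an element that survives conditioning on an intermediate outcome, and its use to identify an unknown function whose arguments cannot all be conditioned on. The idea of signing a moment on a set of ordered covariates is due to \citet{honore2025}. The proof of Theorem~\ref{thm:long} uses a transition function of \citet{kitazawa2022} and \citet{dano2023}.

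That literature assumes that the regressors are observed and strictly exogenous. A network type responds to the previous outcome, so it is only predetermined. \citet{bonhomme2023} show that point identification often fails in binary choice panels with a predetermined covariate, and \citet{shin2025} studies sufficient statistics under Markov feedback. The present model has more structure, since the type is a fixed, though unknown, function of the lagged outcome and a strictly exogenous index.

In the third literature, \citet{auerbach2022} shows that codegrees reveal which agents link in the same way, and uses this in a partially linear regression. \citet{zeleneev2026} develops related matching for dyadic outcomes, and \citet{gueyap2023} treats the static logit. The closest paper is \citet{gueyap2026}, from which I take the model and the lag-stratified codegree distance. I know of no earlier identification result for that model that allows the latent term to have non-vanishing individual innovations.

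\section{Model}\label{sec:model}

Agents $i=1,\dots,n$ are followed at dates $0,\dots,T$. For $r=1,\dots,T$, outcomes and links satisfy
\begin{align}
y_{ir}&=\ind\{X_{ir}'\beta+\alpha y_{i,r-1}+\lambda(w_{ir})+\mu_i\ge\varepsilon_{ir}\},\label{eq:y}\\
D_{ijr}&=\ind\{f(w_{ir},w_{jr};y_{i,r-1},y_{j,r-1})\ge\eta_{ijr}\}\,\ind\{i\ne j\}.\label{eq:D}
\end{align}
The data are the outcomes $y_i=(y_{i0},\dots,y_{iT})$, the covariates $X_i=(X_{i1},\dots,X_{iT})$ with $X_{ir}\in\R^k$, and the networks $D_1,\dots,D_T$. The path $w_i\in[0,1]^T$ and the fixed effect $\mu_i\in\R$ are unobserved. The function $\lambda$ and the $[0,1]$-valued function $f$ are unknown. Let $\chi_i=(y_{i0},X_i,w_i,\mu_i)$ and $F(x)=e^x/(1+e^x)$. I drop the subscript $i$ when only one agent is involved.

\begin{assumption}[Sampling]\label{a:samp}
The $\chi_i$ are i.i.d. The $\varepsilon_{ir}$ are i.i.d.\ with distribution function $F$. The $\eta_{ijr}=\eta_{jir}$ are i.i.d.\ uniform over dyads and dates. These three collections are independent, and $f(u,u';y,y')=f(u',u;y',y)$.
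\end{assumption}

This is Assumption 1 of \citet{gueyap2026}. A \emph{structure} consists of $(\beta,\alpha,\lambda,f)$ and the law of $\chi$. Two structures are \emph{observationally equivalent} if they give the data the same law for every $n$. A parameter is \emph{identified} within a class of structures if it takes the same value in every member that is equivalent to the true one.

\section{Identification}\label{sec:id}

I first describe what the networks reveal and then identify the parameters from that information.

\subsection{Network-Type Equivalence}

Let $\W\subseteq[0,1]$ be the support of the index, and regard $f$ as a function of two points of $\W\times\{0,1\}$. For $\xi=(u,y)$ and $\xi'=(u',y')$, define
\[
\rho(\xi,\xi')^2=\sup_{\zeta\in\W\times\{0,1\}}|f(\xi,\zeta)-f(\xi',\zeta)|^2+|y-y'|.
\]
A \emph{network type} is a class of points at distance zero from one another, that is, a lagged outcome together with a linking profile. Let $\K$ be the set of types and $\tau_{ir}$ the type of $(w_{ir},y_{i,r-1})$. Functions on $\K$ are also written as functions of $(u,y)$. A \emph{symmetry} is a bijection of $\K$ that preserves the lagged outcome and $f$.

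\begin{assumption}[Network types]\label{a:type}~
\begin{enumerate}[label=(\roman*)]
\item Every $w_r$ has the same support $\W$, and $(w_1,y_0)$ has support $\W\times\{0,1\}$. The functions $f$ and $\lambda$ are continuous on the support.
\item $\lambda(u)=\lambda(u')$ whenever $(u,y)$ and $(u',y)$ have the same type for some $y$.
\item For each $r<T$ and each symmetry $\gamma$ other than the identity, $\E\rho(\tau_r,\tau_{r+1})^2<\E\rho(\tau_r,\gamma\tau_{r+1})^2$.
\end{enumerate}
\end{assumption}

Part (i) allows $\W$ to be finite or a continuum, and the distribution of the index may change over time. It makes $\K$ a compact metric space on which every $\tau_r$ has full support. By part (ii),
\[
\Lambda(u,y)=\lambda(u)+\alpha y
\]
is a continuous function on $\K$. Part (iii) is vacuous when the identity is the only symmetry. Otherwise it orients successive waves. For $f=1-|u-u'|$ on $[0,1]$, the only other symmetry is the reflection $u\mapsto1-u$, and the condition reads $\E[(w_r-\frac12)(w_{r+1}-\frac12)]>0$.

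\begin{proposition}[Types as identified objects]\label{prop:types}
Let two observationally equivalent structures satisfy Assumptions~\ref{a:samp} and~\ref{a:type}, and mark the second with tildes. There is an isometry $\pi$ of $\K$ onto $\tilde\K$, preserving lagged outcomes, such that $(y,X,\pi\tau_1,\dots,\pi\tau_T)$ has the same law as $(\tilde y,\tilde X,\tilde\tau_1,\dots,\tilde\tau_T)$.
\end{proposition}

The proof is in Appendix~\ref{app:types}. Types can thus be treated as observed, but the index cannot. Suppose that $f=F(g_y(u)+g_{y'}(u'))$ with unknown increasing functions $g_0$ and $g_1$. The network then reveals $g_{y_{r-1}}(w_r)$ but not the map $g_1\circ g_0^{-1}$ between the two lag strata. Hence $w$ is not available as an instrument, and $\alpha$ cannot be read off as $\Lambda(u,1)-\Lambda(u,0)$ even when $\Lambda$ is known on $\K$.

\subsection{Identification of Slope and State Dependence Parameters}

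Fix dates $t\ge1$ and $s$ with $t+2\le s\le T-1$. With four waves, $t=1$ and $s=3$. For a sequence of indices $z=(z_1,\dots,z_T)$, let
\[
m(y;z)=\begin{cases}
e^{z_t-z_{t+1}}&\text{if }(y_t,y_{t+1},y_s,y_{s+1})=(0,1,1,0),\\
e^{z_t-z_{s+1}}&\text{if }(y_t,y_{t+1},y_s,y_{s+1})=(0,1,1,1),\\
-e^{z_s-z_{t+1}}&\text{if }(y_t,y_{t+1},y_s)=(1,1,0),\\
e^{z_{s+1}-z_{t+1}}-1&\text{if }(y_t,y_{t+1},y_s,y_{s+1})=(1,1,1,0),\\
0&\text{otherwise.}
\end{cases}
\]
A \emph{candidate} is a vector $b\in\R^k$ together with a continuous function $L$ on $\K$. Its moment function is
\begin{equation}\label{eq:psi}
\psi(b,L)=e^{-\|X\|^2}\big[m(y;z)-m(1-y;-z)\big],\qquad z_r=X_r'b+L(\tau_r).
\end{equation}
The first factor serves only to make $\psi$ and its derivatives bounded.

For a lag value $j\in\{0,1\}$, write the true index, the transition probability, and the error of the candidate as
\[
z_r^j=X_r'\beta+\Lambda(w_r,j),\qquad F_r^j=F(z_r^j+\mu),\qquad \Delta_r^j=X_r'(b-\beta)+(L-\Lambda)(w_r,j).
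\]
All three are functions of $\chi$. Without a superscript they are evaluated at the realized lag. Let $\nu_1=F(\mu)$ and $\nu_0=1-F(\mu)$. For all $x$ and $\mu$,
\begin{equation}\label{eq:ratio}
\frac{F(x+\mu)}{\nu_1}\quad\text{and}\quad\frac{1-F(x+\mu)}{\nu_0}\quad\text{lie in }[e^{-|x|},e^{|x|}].
\end{equation}
Let $\mathcal F=\sigma(\chi,y_0,\dots,y_{t-1})$. Given $l\in\{0,1\}$, put $P_j=\Prob(y_{s-1}=l\mid\chi,y_{t+1}=j)$, which equals $\ind\{j=l\}$ when $s=t+2$. Define the weights
\[
\omega_1=F_t\,P_1\,F_s^l\,(1-F_{s+1}^1),\qquad \omega_0=(1-F_t)\,P_0\,(1-F_s^l)\,F_{s+1}^0,
\]
and, for $j\in\{0,1\}$, the gaps
\[
g_{j1}=\Delta_t-\Delta_{t+1}^{1-j},\qquad g_{j2}=\Delta_{t+1}^j-\Delta_s^l,\qquad g_{j3}=\Delta_t-\Delta_{s+1}^j,\qquad g_{j4}=\Delta_{s+1}^j-\Delta_s^l.
\]

\begin{lemma}[Conditional moment identity]\label{lem:id}
Suppose Assumptions~\ref{a:samp} and~\ref{a:type} hold.
\begin{enumerate}[label=(\alph*)]
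\item For every candidate and each $l$,
\begin{equation}\label{eq:rep}
\E[\psi(b,L)\ind\{y_{s-1}=l\}\mid\mathcal F]=\sum_{j=0}^1\omega_j\sum_{a=1}^4c_{ja}\,g_{ja},
\end{equation}
where the $c_{ja}$ are positive and $\mathcal F$-measurable. For $X$ in a compact set, there is a constant $C$, not depending on $(w,\mu)$, such that $c_{ja}\le C$ and $c_{j3},c_{j4}\ge\nu_j/C$. The same statements hold for the derivative of $\psi$ at $(\beta,\Lambda)$ in the direction $(b-\beta,L-\Lambda)$.
\item $\E[\psi(\beta,\Lambda)\mid\mathcal F,y_{s-1}]=0$, $\E[\psi(\beta,\Lambda)y_t]<0$, and
\begin{equation}\label{eq:alpha}
\alpha=\frac{\E[\psi(\beta,\Lambda)\,\Lambda(\tau_{t+1})]}{\E[\psi(\beta,\Lambda)\,y_t]}.
\end{equation}
The right side does not change when a constant is added to $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $\chi$, the outcomes are a Markov chain with transition probabilities $F_r^j$. Put $R=\exp(z_{s+1}^1-z_{t+1}^1)$. Intersect each of the four events in the definition of $m$ with $\{y_{s-1}=l\}$. Since $F(x)=e^x(1-F(x))$, their probabilities given $\mathcal F$ are $\omega_1$ times, respectively,
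\[
e^{z_{t+1}^0-z_t}(1-F_{t+1}^0),\qquad e^{z_{s+1}^1-z_t}F_{t+1}^0,\qquad e^{z_{t+1}^1-z_s^l}(1-F_{t+1}^1+RF_{t+1}^1),\qquad F_{t+1}^1.
\]
Multiply these by the values of $m(y;z+\Delta)$ and add. The result is $\omega_1$ times
\[
(1-F_{t+1}^0)(e^{g_{11}}-1)+(1-F_{t+1}^1)(1-e^{-g_{12}})+F_{t+1}^0(e^{g_{13}}-1)+RF_{t+1}^1e^{-g_{12}}(e^{g_{14}}-1).
\]
By the mean value theorem, each term is its gap times a positive coefficient. On a compact set of covariates, the indices and the gaps are bounded, so~\eqref{eq:ratio} gives the stated bounds. Differentiating the display at $\Delta=0$ gives the same form.

The process $1-y$ is a chain of the same kind, with fixed effect $-\mu$ and, at lag $j$, index $-z_r^{1-j}$ and error $-\Delta_r^{1-j}$. Apply the calculation to it with $1-l$ in place of $l$. The weight is $\omega_0$ and the gaps are $-g_{0a}$. The minus sign in~\eqref{eq:psi} then gives the terms with $j=0$.

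(b) At the truth all gaps vanish, which proves the first claim. The two events with $y_t=0$ then contribute $\omega_1$ to the mean of $m(y;z)$, so those with $y_t=1$ contribute $-\omega_1$. In the same way, the events with $y_t=1$ contribute $\omega_0$ to the mean of $m(1-y;-z)$. Thus
\[
\E[\psi(\beta,\Lambda)y_t\ind\{y_{s-1}=l\}\mid\mathcal F]=-e^{-\|X\|^2}(\omega_0+\omega_1)<0.
\]
Finally, $\Lambda(\tau_{t+1})-\alpha y_t=\lambda(w_{t+1})$ is $\mathcal F$-measurable and hence orthogonal to $\psi(\beta,\Lambda)$. This is~\eqref{eq:alpha}. Constants are also orthogonal to $\psi(\beta,\Lambda)$, and $\psi$ depends only on differences of indices.
\end{proof}

All eight gaps are nonnegative when the error is largest at date $t$ and smallest at date $s$. The types at these two dates are valid conditioning variables by part (b). The next assumption ensures that agents with such a configuration exist.

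\begin{assumption}[Ordering and overlap]\label{a:supp}
For each $v\in\R^k\setminus\{0\}$ there is a compact set $\Oc$ of covariate paths with $\Prob(X\in\Oc)>0$ and the following properties.
\begin{enumerate}[label=(\roman*)]
\item Possibly after replacing $v$ by $-v$, every $x\in\Oc$ has $x_t'v>x_s'v$, and both $x_{t+1}'v$ and $x_{s+1}'v$ lie in $[x_s'v,\,x_t'v]$.
\item Given $X\in\Oc$, the vector $(w_t,y_{t-1},w_s)$ has support $\W\times\{0,1\}\times\W$.
\item If $s=t+2$ and $\W$ is infinite, there are $M<\infty$ and $c>0$ such that $\Prob(|\mu|\le M\mid X,w_t,y_{t-1},w_s)\ge c$ almost surely on $\{X\in\Oc\}$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) hold if $(w_t,y_{t-1},w_s)$ has full support and, given $(w,y_0)$, the covariates have a positive density on a fixed ball around a constant path. Nearly constant paths are not required, however: a scalar covariate with the path $(3,2,0,1)$ satisfies part (i). Full support of $(w_t,w_s)$ holds for a Gaussian autoregression mapped into $[0,1]$ by a normal distribution function. It also holds for a finite Markov chain whose $(s-t)$-step transition matrix is positive, and for any process in which a positive fraction of agents, however small, redraw their index independently from a law with support $\W$. Part (iii) only prevents the conditional law of $\mu$ from escaping entirely to infinity. It is vacuous when $s\ge t+3$, which is possible from $T=5$.

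\begin{theorem}[Identification of $\beta$, $\alpha$, and $\lambda$]\label{thm:id}
Let $T\ge4$ and suppose Assumptions~\ref{a:samp}--\ref{a:supp} hold.
\begin{enumerate}[label=(\alph*)]
\item A candidate satisfies
\begin{equation}\label{eq:cmr}
\E[\psi(b,L)\mid X,\tau_t,\tau_s]=0\quad\text{almost surely}
\end{equation}
if and only if $b=\beta$ and $L-\Lambda$ is constant. The derivative of $\psi$ at $(\beta,\Lambda)$ in a direction $(v,h)$, with $h$ continuous, has conditional mean zero only if $v=0$ and $h$ is constant.
\item Within the class of all structures that satisfy Assumptions~\ref{a:samp} and~\ref{a:type}, $\beta$ and $\alpha$ are identified. So is $\lambda(w_{ir})$, as a function of the network type, up to one additive constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Sufficiency follows from Lemma~\ref{lem:id}(b), because $(X,\tau_t,\tau_s)$ is determined by $\mathcal F$ and $y_{s-1}$. For necessity, let $v=b-\beta$ and $h=L-\Lambda$, and suppose that $v\ne0$ or $h$ is not constant. The argument uses only~\eqref{eq:rep} and the bounds on its coefficients, so it covers the derivative as well.

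Take the set $\Oc$ that belongs to $v$, or any of the sets if $v=0$. I treat the case in which Assumption~\ref{a:supp}(i) holds for $v$ itself. In the other case, the same argument applies to $(-v,-h)$ and the negative of~\eqref{eq:rep}. Let
\[
\kappa=\min_{x\in\Oc}(x_t-x_s)'v+\max h-\min h>0,
\]
and let $l$ be the lagged outcome of a type that minimizes $h$. For $\epsilon>0$, define
\[
G_\epsilon=\{X\in\Oc,\ h(w_t,y_{t-1})\ge\max h-\epsilon,\ h(w_s,l)\le\min h+\epsilon\}.
\]
This event is in $\mathcal F$ and has positive probability by Assumption~\ref{a:supp}(ii). Its intersection with $\{y_{s-1}=l\}$ is determined by $(X,\tau_t,\tau_s)$. It therefore suffices to show that~\eqref{eq:rep} has a positive integral over some $G_\epsilon$.

On $G_\epsilon$ every gap is at least $-\epsilon$, whatever the values of $w_{t+1}$ and $w_{s+1}$. Moreover $g_{j3}+g_{j4}=\Delta_t-\Delta_s^l\ge\kappa-2\epsilon$. Writing $g_{ja}=(g_{ja}+\epsilon)-\epsilon$ shows that~\eqref{eq:rep} is at least
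\begin{equation}\label{eq:lower}
\frac{\kappa}{C}(\omega_0\nu_0+\omega_1\nu_1)-4C\epsilon(\omega_0+\omega_1),
\end{equation}
where $C$ does not depend on $\epsilon$. There are three cases.

If $\W$ is finite, $G_0$ has positive probability, and~\eqref{eq:lower} is positive at $\epsilon=0$.

If $s\ge t+3$, each $P_j$ is an average of one-step probabilities of moving to state $l$ at date $s-1$. By~\eqref{eq:ratio}, $P_j/\nu_l$ is bounded above and away from zero on $\Oc$. Hence so is $\omega_j/(\nu_j\nu_l\nu_0\nu_1)$, uniformly in $\mu$. It follows that $\omega_j\ge c'\nu_j(\omega_0+\omega_1)$ for a constant $c'>0$. Since $\nu_0^2+\nu_1^2\ge\frac12$, expression~\eqref{eq:lower} is at least $(\omega_0+\omega_1)\{\kappa c'/(2C)-4C\epsilon\}$, which is positive for small $\epsilon$.

If $s=t+2$ and $\W$ is infinite, then $P_l=1$ and $\omega_0+\omega_1=\omega_l\le1$. On $\{X\in\Oc,\ |\mu|\le M\}$, $\omega_l\nu_l$ is at least a constant $c''>0$. By Assumption~\ref{a:supp}(iii), the mean of~\eqref{eq:lower} given $G_\epsilon$ is at least $\kappa cc''/C-4C\epsilon$, which is again positive for small $\epsilon$.

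(b) Take an equivalent structure in the class. Lemma~\ref{lem:id}(b) applies to it, so by Proposition~\ref{prop:types} the candidate $(\tilde\beta,\tilde\Lambda\circ\pi)$ satisfies~\eqref{eq:cmr}. By part (a), $\tilde\beta=\beta$ and $\tilde\Lambda\circ\pi-\Lambda$ is constant. Formula~\eqref{eq:alpha} holds in both structures and gives $\tilde\alpha=\alpha$. Finally, $\lambda(w_r)=\Lambda(\tau_r)-\alpha y_{r-1}$.
\end{proof}

The constant in part (b) cannot be removed, because $\mu$ absorbs it. The proof never matches a type in one lag stratum with a type in the other. Instead, formula~\eqref{eq:alpha} finds $\alpha$ as the one number whose removal from $\Lambda(\tau_{t+1})$ leaves a strictly exogenous variable.

As an illustration, consider the idiosyncratic design of \citet[Section 7]{gueyap2026}, in which 30 percent of the agents redraw one of four types at wave 2. Add a fourth wave generated like the third. The link matrix has distinct diagonal entries and so has no nontrivial symmetry, and $\Oc=\{(1,1,0,0)\}$ satisfies Assumption~\ref{a:supp}. Theorem~\ref{thm:id} therefore applies.

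\subsection{The Number of Time Periods}

Three waves suffice under the restrictions of \citet{gueyap2026}. Without those restrictions they do not, even when the latent path has full support.

\begin{proposition}[Three waves are not enough]\label{prop:three}
Let $T=3$ and let $\theta=(\beta',\alpha)'$ have $\alpha>0$. There is $\epsilon>0$ such that, for every $\tilde\theta$ with $\|\tilde\theta-\theta\|<\epsilon$, there are observationally equivalent structures with parameters $\theta$ and $\tilde\theta$. Both satisfy Assumptions~\ref{a:samp} and~\ref{a:type}. In both, $\W$ is finite, $\mu$ is bounded, $X$ is uniform on $[-\epsilon,\epsilon]^{3k}$, and every value of $(y_0,w_1,w_2,w_3)$ has positive probability given $X$.
\end{proposition}

The proof is in Appendix~\ref{app:three}. In one structure the network type affects the outcome and does not respond to it. In the other it responds to the outcome and does not affect it.

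In the opposite direction, additional waves can replace Assumption~\ref{a:supp}. Let $\mathcal M(B)$ be the class of structures that satisfy Assumptions~\ref{a:samp} and~\ref{a:type}, have bounded covariates, and have $|x'\beta+\Lambda(\tau)|<B$ for all $\tau$ and all $x$ in the support of any $X_r$. Let $S_r$ be the support of $(X_r,w_r,X_{r+1},w_{r+1})$.

\begin{theorem}[Identification without overlap]\label{thm:long}
For every $B>0$ and $t_0\ge2$ there is a finite $T_0$, depending only on $B$ and $t_0$, with the following property. Suppose that $T\ge T_0$, the true structure is in $\mathcal M(B)$, and $S_r\subseteq S_2\cup\dots\cup S_{t_0}$ for $2\le r<T$. Then $\alpha$ is identified within $\mathcal M(B)$. The slope $\beta$ is identified within $\mathcal M(B)$ if and only if there are no $v\ne0$ and continuous $h:\K\to\R$ such that $X_r'v+h(\tau_r)$ is almost surely the same at all dates $r=1,\dots,T$.
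\end{theorem}

The proof is in Appendix~\ref{app:long}. The condition on $S_r$ says that a transition that is possible late in the panel was already possible early. It holds with $t_0=2$ for every stationary process $(X_r,w_r)$, including those with a constant index, a deterministic cycle, or small bounded steps.

\section{Estimation}\label{sec:est}

The estimator recovers the types, places the waves on a common scale, and minimizes a sample version of~\eqref{eq:cmr}.

\begin{assumption}[Regularity]\label{a:reg}
The identity is the only symmetry. The slope $\beta$ is interior to a known compact set $\Theta$. For a known $H$, $|\Lambda|\le H$ and $\Lambda$ is $H$-Lipschitz with respect to $\rho$.
\end{assumption}

\subsection{Estimating Network Proximity}

The empirical codegree distance of \citet{auerbach2022} is
\[
\hat\delta_{ijr}^2=\frac1n\sum_{i'=1}^n\Big(\frac1n\sum_{j'=1}^nD_{i'j'r}(D_{ij'r}-D_{jj'r})\Big)^2.
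\]
Among the agents who share $i$'s lagged outcome at date $r$, let $N_{ir}$ be the $\lceil n^{4/5}\rceil$ closest to $i$ in this distance. As in the neighborhood smoothing of \citet{zhang2017}, let $\hat f_{ijr}$ be the average of $D_{i'j'r}$ over $N_{ir}\times N_{jr}$. Date $t$ is the reference wave, with estimated type distance
\[
\hat\rho_{ij}^2=\max_{i'}|\hat f_{ii't}-\hat f_{ji't}|^2+|y_{i,t-1}-y_{j,t-1}|.
\]
For each date $r$, choose a map $J_r$ of $\{1,\dots,n\}$ into itself that minimizes
\[
\max_{i,j}|\hat f_{ijr}-\hat f_{J_r(i)J_r(j)t}|\qquad\text{subject to }y_{J_r(i),t-1}=y_{i,r-1}\text{ for all }i.
\]
Agent $J_r(i)$ occupies at date $t$ the position that $i$ occupies at date $r$. This minimization is combinatorial, and I make no claim about its computational cost.

\begin{lemma}[Uniform recovery of types]\label{lem:rec}
Under Assumptions~\ref{a:samp}, \ref{a:type}, and~\ref{a:reg}, $\max_{i,j}|\hat\rho_{ij}-\rho(\tau_{it},\tau_{jt})|$ and $\max_{i,r}\rho(\tau_{J_r(i),t},\tau_{ir})$ converge to zero in probability.
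\end{lemma}

\subsection{Feasible Estimator}

For $\ell\in[-H,H]^n$, put $\hat L_\ell(i)=\min_j\{\ell_j+H\hat\rho_{ij}\}$. Let $\hat\psi_i(b,\ell)$ be~\eqref{eq:psi} evaluated at the indices $X_{ir}'b+\hat L_\ell(J_r(i))$. Weight the pairs by
\[
\hat K_{ij}=\ind\{y_{i,t-1}=y_{j,t-1},\ y_{i,s-1}=y_{j,s-1}\}\exp\big(-\|X_i-X_j\|^2-\hat\delta_{ijt}^2-\hat\delta_{ijs}^2\big).
\]
The estimator $(\hat\beta,\hat\ell)$ minimizes
\begin{equation}\label{eq:obj}
\Omega_n(b,\ell)=\frac1{n^2}\sum_{i,j}\hat K_{ij}\,\hat\psi_i(b,\ell)\,\hat\psi_j(b,\ell)
\end{equation}
over $\Theta\times[-H,H]^n$. State dependence is estimated by the sample analogue of~\eqref{eq:alpha},
\begin{equation}\label{eq:ahat}
\hat\alpha=\frac{\sum_i\hat\psi_i(\hat\beta,\hat\ell)\,\hat L_{\hat\ell}(J_{t+1}(i))}{\sum_i\hat\psi_i(\hat\beta,\hat\ell)\,y_{it}}.
\end{equation}
Criterion~\eqref{eq:obj} is of the integrated conditional moment kind \citep{bierens1982,dominguez2004,lavergne2013}. Its weights have no shrinking bandwidth.

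When $\W$ is finite, I use a \emph{finite-type version}. Group the agents at date $t$ who share the lagged outcome and have $\hat\delta_{ijt}^2<n^{-1/4}$, taking connected components, and let $\hat\tau_{ir}$ be the group of $J_r(i)$. The candidate $L$ takes one value in $[-3H,3H]$ per group, and these values sum to zero. In~\eqref{eq:obj} and~\eqref{eq:ahat}, replace $\hat L_\ell(J_r(i))$ by $L(\hat\tau_{ir})$, and replace $\hat K_{ij}$ by $\ind\{\hat\tau_{it}=\hat\tau_{jt},\ \hat\tau_{is}=\hat\tau_{js}\}\exp(-\|X_i-X_j\|^2)$.

\section{Asymptotic Properties}\label{sec:asy}

The structure and $T$ are fixed and $n\to\infty$. Lemma~\ref{lem:rec} and the two theorems below are proved in Appendices~\ref{app:rec} and~\ref{app:asy}.

\subsection{Consistency}

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumptions~\ref{a:samp}--\ref{a:reg}, $(\hat\beta,\hat\alpha)\to(\beta,\alpha)$ and $\min_{c\in\R}\max_i|\hat L_{\hat\ell}(i)-\hat\alpha y_{i,t-1}-\lambda(w_{it})-c|\to0$ in probability.
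\end{theorem}

\subsection{Asymptotic Normality in Finite-Type Designs}

Let $\vartheta$ collect $\beta$ and the free coordinates of $\Lambda$, centered to sum to zero over types. Let $\psi_i$ and $\dot\psi_i$ be the moment function and its gradient at $\vartheta$, and let $K_{ij}$ be the finite-type weight at the true types. Put $e_i(b,L)=\psi_i(b,L)\{L(\tau_{i,t+1})-\alpha y_{it}\}$, with value $e_i$ and gradient $\dot e_i$ at $\vartheta$. For $j\ne i$, define
\[
\Sigma=\E[K_{ij}\dot\psi_i\dot\psi_j'],\qquad
I_i=-\Sigma^{-1}\psi_i\,\E[K_{ij}\dot\psi_j\mid X_i,\tau_{it},\tau_{is}],\qquad
I_i^\alpha=\frac{e_i+\E[\dot e_j]'I_i}{\E[\psi_jy_{jt}]}.
\]

\begin{theorem}[Asymptotic normality]\label{thm:norm}
Suppose Assumptions~\ref{a:samp}--\ref{a:reg} hold and $\W$ is finite. Then $\Sigma$ is positive definite, and the finite-type estimator satisfies
\[
\sqrt n\begin{pmatrix}\hat\vartheta-\vartheta\\ \hat\alpha-\alpha\end{pmatrix}\overset{d}{\longrightarrow}\mathcal N(0,V),\qquad V=\operatorname{Var}\begin{pmatrix}I_i\\ I_i^\alpha\end{pmatrix}.
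\]
\end{theorem}

No separate rank condition is needed, and the covariates may be continuous.

\section{Conclusion}\label{sec:concl}

The dynamic logit with an endogenous network can be identified when the latent term has individual innovations and links respond to past outcomes. If the latent term is a function of a network type that is comparable across waves, ordering and overlap conditions take the place of common movement, a stable wave, and stable covariates. Four waves suffice under a weak condition on the fixed effects, five suffice without it, and three do not suffice in general.

Three questions are left open. I do not know whether Assumption~\ref{a:supp}(iii) can be dropped with four waves. With continuous types, I have proved consistency but no limiting distribution. Sparse networks are outside the model.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:types}}\label{app:types}

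The result is a version of the uniqueness of graph limits \citep{borgs2010} for several waves and observed attributes. Step 2 follows the reconstruction of a metric measure space from sampled distances \citep{vershik2004}.

\textit{Step 1: Link probabilities are functions of the data.} Let $G_r$ be the law of $\tau_r$. Put
\[
p_r(\tau,\tau')=\int f(\tau,\zeta)f(\tau',\zeta)\,dG_r(\zeta),\qquad \delta_r(\tau,\tau')=\|p_r(\tau,\cdot)-p_r(\tau',\cdot)\|_{L^2(G_r)}.
\]
The following separation argument is that of \citet{auerbach2022} and \citet{gueyap2026}. If $\delta_r(\tau,\tau')=0$, continuity and full support give $p_r(\tau,\cdot)=p_r(\tau',\cdot)$ everywhere. Then
\[
\int\{f(\tau,\zeta)-f(\tau',\zeta)\}^2dG_r(\zeta)=p_r(\tau,\tau)-2p_r(\tau,\tau')+p_r(\tau',\tau')=0,
\]
so the two profiles coincide. Thus $\delta_r$ is a continuous metric on each compact lag stratum, and it is uniformly equivalent to $\rho$ there.

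Consider the infinite array of data. By the strong law, $n^{-1}\sum_{j'\le n}D_{ij'r}D_{jj'r}\to p_r(\tau_{ir},\tau_{jr})$ for $i\ne j$. A second average recovers $\delta_r(\tau_{ir},\tau_{jr})$. Now average $D_{i'jr}$ over the agents $i'\le n$ who share $i$'s lag and have $\delta_r(\tau_{ir},\tau_{i'r})<1/a$. As $n\to\infty$, this converges almost surely to the mean of $f(\cdot,\tau_{jr})$ over a ball around $\tau_{ir}$. As $a\to\infty$, that mean converges to $f(\tau_{ir},\tau_{jr})$. The procedure does not depend on the structure. Hence outcomes, covariates, and link probabilities have the same joint law under both structures.

\textit{Step 2: One isometry per wave.} Couple the two infinite samples so that their outcomes, covariates, and link probabilities agree, by drawing them conditionally independently given these. Fix a realization at which both empirical distributions of outcomes, covariates, and type paths converge weakly to their population laws. This has probability one. Every tail of $(\tau_{ir})_i$ is then dense in $\K$, and likewise in $\tilde\K$.

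The supremum that defines $\rho(\tau_{ir},\tau_{jr})$ can thus be taken over the other sampled agents. So $\tau_{ir}\mapsto\tilde\tau_{ir}$ is well defined and isometric, and it extends to an isometry $\pi_r$ of $\K$ onto $\tilde\K$. By continuity, $\pi_r$ preserves lags and link probabilities. By weak convergence, $(y,X,\pi_1\tau_1,\dots,\pi_T\tau_T)$ has the law of $(\tilde y,\tilde X,\tilde\tau_1,\dots,\tilde\tau_T)$.

\textit{Step 3: The isometries coincide.} Suppose $\pi_r\ne\pi_{r+1}$. Then $\pi_r^{-1}\pi_{r+1}$ and $\pi_r\pi_{r+1}^{-1}$ are nontrivial symmetries of the two structures. Assumption~\ref{a:type}(iii), applied to each, gives
\begin{align*}
\E\rho(\tau_r,\tau_{r+1})^2&<\E\rho(\tau_r,\pi_r^{-1}\pi_{r+1}\tau_{r+1})^2=\E\tilde\rho(\tilde\tau_r,\tilde\tau_{r+1})^2\\
&<\E\tilde\rho(\tilde\tau_r,\pi_r\pi_{r+1}^{-1}\tilde\tau_{r+1})^2=\E\rho(\tau_r,\tau_{r+1})^2,
\end{align*}
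a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:three}}\label{app:three}

In both structures an agent carries a label $d_r\in\{0,1\}$, and two agents link with probability $(1+d_{ir}+d_{jr})/4$. A type is a label together with a lag, and the identity is the only symmetry. The fixed effect takes values in a fixed set of six points.

Structure I has parameter $\theta$ and $\lambda=0$. Its index is a pair $w_r=(w_r^0,w_r^1)\in\{0,1\}^2$, coded as four points of $[0,1]$, and its label is $d_r=w_r^{y_{r-1}}$. Structure II has parameter $\tilde\theta$, index $d_r$, and $\lambda(d)=\sigma d$ for a small $\sigma>0$. In both, $X$ is uniform on the cube, and $y_0$ and $d_1$ are fair coins, with all three independent. In Structure I the unused coordinate of $w_1$ is another independent fair coin. It suffices to match the laws of $(y_1,y_2,y_3,d_2,d_3)$ given $(X,y_0,d_1)$, using strictly positive weights on the latent variables. Fix one of the four values of $(y_0,d_1)$, and write $A=e^\mu$.

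\textit{Step 1: The laws that Structure I can generate.} Let $p_x(\cdot\mid\mu)\in\R^8$ be its path probabilities at $X=x$, and let $V_x$ be their span over the six values of $\mu$. Over a common denominator, the entries of $p_x$ are polynomials in $A$ of degree at most five, so $\dim V_x\le6$. At $x=0$ these polynomials are positive multiples of
\[
A^{a+y_3}(1+A)^a(1+e^\alpha A)^{2-a},\qquad a=y_1+y_2\in\{0,1,2\},\quad y_3\in\{0,1\}.
\]
The six are linearly independent. Indeed, evaluating a vanishing combination at $A=0$ and $A=-1$ removes the terms with $a=0$, and one can divide by $A(1+A)$ and repeat. So $\dim V_x=6$ for $x$ near zero.

Now fix either $y_1$ or $y_2$, and let $j$ be the other of the two. At $x=0$, up to positive constants and a common factor, the four path probabilities are $A^{j+y_3}/(1+e^{\alpha j}A)$. These are linearly independent by the same evaluation, after clearing denominators. Hence, for $x$ near zero, the vectors $h(y_1)p_x(y\mid\mu)$ span $\R^8$ as $h$ and $\mu$ vary, and so do the vectors $h(y_2)p_x(y\mid\mu)$.

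The laws under Structure I are the mixtures of the probability vectors
\begin{equation}\label{eq:gen}
p_x(y\mid\mu)\,\ind\{d_2=w_2^{y_1}\}\,\ind\{d_3=w_3^{y_2}\},
\end{equation}
indexed by $(\mu,w_2,w_3)$. The functions $(j,d)\mapsto\ind\{d=w^j\}$ span all functions of the form $c+h(j)(2d-1)$. Expand a vector in $1$, $2d_2-1$, $2d_3-1$, and their product. In the span of~\eqref{eq:gen}, the first coefficient ranges over $V_x$ and the other three range freely over $\R^8$. The span is therefore the 30-dimensional space of vectors whose $y$-marginal lies in $V_x$.

\textit{Step 2: Structure II can be placed in that span.} Let $R_0$ be the $2\times8$ matrix that maps $p$ to $p(1,0,j)-e^{\alpha(y_0-j)}p(0,1,j)$ for $j=0,1$. Let $\tilde p_x(\cdot\mid d,\mu)$ be the path probabilities of Structure II. At $x=0$ and $\tilde\theta=\theta$, multiplying the transition probabilities gives
\[
\log\frac{\tilde p_0(1,0,j\mid d,\mu)}{\tilde p_0(0,1,j\mid d,\mu)}=\alpha(y_0-j)+\sigma(d_1-d_2)+\Gamma(\mu+\sigma d_3)-\Gamma(\mu+\sigma d_2),
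\]
where $\Gamma(c)=\log\{(1+e^{c+\alpha})/(1+e^c)\}$ and $\Gamma'>0$. Setting $\sigma=0$ and comparing dimensions shows that $\ker R_0=V_0$. Let $R_x$ be $R_0$ composed with the orthogonal projection on $V_x^\perp$. Near zero, it is continuous in $x$ and has kernel $V_x$.

Consider the $2\times24$ matrix with columns $\sigma^{-1}R_x\tilde p_x(\cdot\mid d,\mu)$, indexed by $(d_2,d_3,\mu)$. At $x=0$ and $\tilde\theta=\theta$, the columns converge as $\sigma\to0$ to
\[
\{d_1-d_2+\Gamma'(\mu)(d_3-d_2)\}\;p_0(1,0,0\mid\mu)\,(1,A)'.
\]
The factor in braces has opposite signs at $d_2=d_3\ne d_1$ and at $d_2=d_1\ne d_3$. The limit matrix therefore has rank two, and its kernel contains a strictly positive probability vector $Q_0$.

Take $\sigma$ small, and then $x$ and $\tilde\theta-\theta$ small given $\sigma$. The matrix is then close to its limit. Projecting $Q_0$ on its kernel and normalizing gives a positive probability vector $Q_x$, continuous in $x$ and as close to $Q_0$ as desired. Use $Q_x$ as the law of $(d_2,d_3,\mu)$ in Structure II. The resulting law $\Pi_x$ of $(y,d_2,d_3)$ has its $y$-marginal in $V_x$.

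\textit{Step 3: Positive weights.} The law $\Pi_x$ is as close as desired to $\Pi^*=\sum_\mu Q_0(d_2,d_3,\mu)p_0(y\mid\mu)$. At $x=0$, $\Pi^*$ is a mixture of the vectors~\eqref{eq:gen} with strictly positive weights $U^*$. To see this, split each $Q_0(\cdot,\cdot,\mu)$ into a small uniform part and a remainder. Generate the first with four independent fair coins $w_r^j$, and the second with $w_r^0=w_r^1=d_r$.

Let $M_x$ be the matrix with columns~\eqref{eq:gen}. It has constant rank near zero, so its Moore--Penrose inverse $M_x^+$ is continuous. Since $\Pi_x$ is in its range, $U_x=U^*+M_x^+(\Pi_x-M_xU^*)$ solves $M_xU_x=\Pi_x$. The vector $U_x$ is close to $U^*$ and hence positive. It sums to one because $\Pi_x$ and the columns of $M_x$ do. Use it as the law of $(\mu,w_2,w_3)$ in Structure I. \qed

\subsection{Proof of Theorem~\ref{thm:long}}\label{app:long}

Take an equivalent structure in $\mathcal M(B)$, and let $\Delta$ be the error of the candidate $(\tilde\beta,\tilde\Lambda\circ\pi)$. Thus $\Delta_r^j=X_r'v+h(w_r,j)$, with $v=\tilde\beta-\beta$ and $h=\tilde\Lambda\circ\pi-\Lambda$. Let $N$ be the essential supremum of $\max|\Delta_r^j-\Delta_{r'}^{j'}|$, the maximum being over dates $r,r'\ge2$ and all lags. Constants depend only on $B$ and $t_0$, and in this proof $t$ and $s$ denote varying dates.

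By~\eqref{eq:ratio}, each row of each transition matrix is at least $e^{-B}(\nu_0,\nu_1)$. Given $\chi$, the laws of $y_{r+a}$ from the two values of $y_r$ are therefore within $q^a$ in total variation, where $q=1-e^{-B}$.

\textit{Step 1: $N$ is small.} Let $t\ge2$ and $s\ge t+2$. Given $\chi$ and the outcomes before $t$, the odds of $(y_t,y_{s-1},y_s)=(1,l,0)$ against $(0,l,1)$ are
\[
e^{z_t-z_s^l}\,\frac{\Prob(y_{s-1}=l\mid\chi,y_t=1)}{\Prob(y_{s-1}=l\mid\chi,y_t=0)}.
\]
The two probabilities are at least $e^{-B}\nu_l$ and differ by at most $q^{s-t-2}e^B\nu_l$. Hence the log odds of $(y_t,y_s)=(1,0)$ against $(0,1)$, given $(X,\tau_t,\tau_s)$, are within $e^{2B}q^{s-t-2}$ of $z_t-z_s$. The same holds in the other structure, which has the same odds by Proposition~\ref{prop:types}. Every pair of lags has positive probability given $\chi$, so $|\Delta_t^j-\Delta_s^l|\le2e^{2B}q^{s-t-2}$ almost surely for all $j$ and $l$. Each date in $\{2,\dots,T\}$ is at least $(T-2)/2$ away from date 2 or from date $T$. The triangle inequality gives $N\le Cq^{T/2}$.

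\textit{Step 2: Early errors are much smaller than $N$.} Let $s=\lfloor T/2\rfloor$ and $1\le t\le t_0+1$, with $T$ large. Define
\begin{align*}
\phi(z)&=y_{T-1}\exp\{(1-y_T)(z_T-z_{T-1})\},\\
\bar m(z)&=\big[y_t(1-y_s)e^{z_s}-(1-y_t)y_se^{z_t}\big]\;y_{s-1}\big[(1-\phi(z))e^{-z_{s-1}}+\phi(z)e^{-z_T}\big].
\end{align*}
Here $\phi$ is the transition function in \citet[Lemma 2]{dano2023}. Given $\chi$ and $y_{T-2}=l$, direct calculation shows that $\phi(z+\Delta)$ has mean
\[
\Phi_l=F_T^1\big[1+(1-F_{T-1}^l)(e^{\Delta_T^1-\Delta_{T-1}^l}-1)\big].
\]
Put
\[
W_{jl}=F_{s-1}^j\big[(1-\Phi_l)e^{-z_{s-1}^j-\Delta_{s-1}^j}+\Phi_le^{-z_T^1-\Delta_T^1}\big].
\]
Let $\bar W(a,a')$ be the average of $W_{jl}$ with weights $\Prob(y_{s-2}=j\mid\chi,y_t=a)\Prob(y_{T-2}=l\mid\chi,y_s=a')$. By the Markov property,
\begin{equation}\label{eq:long}
\E[\bar m(z+\Delta)\mid\chi,y_0,\dots,y_{t-1}]=e^{-\mu}F_tF_s^1\big[e^{\Delta_s^1}\bar W(1,0)-e^{\Delta_t}\bar W(0,1)\big].
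\end{equation}

By~\eqref{eq:ratio}, $1-F_{T-1}^l\le e^{2B}(1-F_T^1)$. So both $\Phi_l/F_T^1$ and $(1-\Phi_l)/(1-F_T^1)$ equal $1+O(N)$, uniformly in $\mu$. Using $F(x+\mu)e^{-x}=e^\mu(1-F(x+\mu))$ in each term of $W_{jl}$ gives
\[
W_{jl}=e^{\mu-\Delta_T^1}(1-F_T^1)\{1+O(N)\}.
\]
When $\Delta=0$, $W_{jl}$ does not depend on $(j,l)$ and~\eqref{eq:long} is zero. Since $\bar m$ vanishes unless $y_{s-1}=1$, it has mean zero given $(X,\tau_t,\tau_s)$ in any structure, when evaluated at that structure's own index. By Proposition~\ref{prop:types}, it follows that $\E[\bar m(z+\Delta)\mid X,\tau_t,\tau_s]=0$.

The weights that define $\bar W(1,0)$ and $\bar W(0,1)$ differ in total variation by at most $q^{s-t-2}+q^{T-s-2}\le Cq^{T/2}$. As $N$ is small by Step 1, both averages are positive and $|\log\{\bar W(1,0)/\bar W(0,1)\}|\le CNq^{T/2}$. Thus~\eqref{eq:long} has a strict sign on each of the events $\{\pm(\Delta_s^1-\Delta_t)>CNq^{T/2}\}$. Their intersections with $\{y_{s-1}=1\}$ are determined by $(X,\tau_t,\tau_s)$, so both events are null:
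\begin{equation}\label{eq:early}
|\Delta_t-\Delta_s^1|\le CNq^{T/2}\quad\text{almost surely},\qquad 1\le t\le t_0+1.
\end{equation}
For $t\ge2$ this holds at both values of the lag.

\textit{Step 3: $N=0$.} By~\eqref{eq:early}, $|\Delta_r^j-\Delta_{r+1}^l|\le2CNq^{T/2}$ almost surely for $2\le r\le t_0$ and all $j,l$. The left side is a continuous function of $(X_r,w_r,X_{r+1},w_{r+1})$, and the function does not depend on $r$. The bound therefore holds on $S_2\cup\dots\cup S_{t_0}$, and so for all $2\le r<T$. Summing over dates gives $N\le2CTq^{T/2}N$. Hence $N=0$ once $T$ exceeds a number that depends only on $B$ and $t_0$. By~\eqref{eq:early} with $t=1$, $X_r'v+h(\tau_r)$ is then the same at all dates.

\textit{Step 4: Conclusion.} Under the rank condition, $v=0$. In any case, equality of $X_r'v+h(\tau_r)$ at dates 1 and 2, for both values of $y_1$, implies that $h(u,0)=h(u,1)$ on $\W$. So $h(\tau_2)$ is a function of $\chi$. The two structures have the same function $\psi$ for $(t,s)=(1,3)$, because their index differences agree. By Lemma~\ref{lem:id}(b), it is orthogonal to $h(\tau_2)$, and~\eqref{eq:alpha} gives $\tilde\alpha=\alpha$.

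Conversely, let $(v,h)$ violate the rank condition. As just shown, $h$ depends only on the index. For small $c\ne0$, replace $(\beta,\lambda,\mu)$ by $(\beta+cv,\ \lambda+ch,\ \mu-cX_1'v-ch(\tau_1))$. The new structure is in $\mathcal M(B)$ and generates the same data. \qed

\subsection{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

I use Proposition 1(a) of \citet{gueyap2026}: under Assumption~\ref{a:samp}, uniformly over the pairs that share the lagged outcome,
\begin{equation}\label{eq:codeg}
\hat\delta_{ijr}^2-\delta_r(\tau_{ir},\tau_{jr})^2=O_p\big((\log n/n)^{1/2}\big).
\end{equation}
By compactness and full support, for each $\epsilon>0$, with probability approaching one, every $\epsilon$-ball in $\K$ contains at least a fixed positive fraction of the types sampled at date $r$. Together with~\eqref{eq:codeg} and the uniform equivalence of $\delta_r$ and $\rho$ within strata, this puts all members of $N_{ir}$ within $o_p(1)$ of $\tau_{ir}$, uniformly in $i$.

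Given the types, Hoeffding's inequality shows that the sum of the centered links over a fixed product of two sets of agents exceeds $2n^{3/2}$ in absolute value with probability at most $2e^{-4n}$. There are $4^n$ such products, and $n^{3/2}/n^{8/5}\to0$. Diagonal terms are negligible. Hence $\max_{i,j}|\hat f_{ijr}-f(\tau_{ir},\tau_{jr})|=o_p(1)$. The claim about $\hat\rho$ follows, because the sampled types form an $o_p(1)$-net.

The map that assigns to each $\tau_{ir}$ the nearest type sampled at date $t$ makes the alignment criterion $o_p(1)$, so the minimizer $J_r$ does too. Every subsequence has a further subsequence along which all of these convergences hold almost surely. Along it, let $\mathcal R$ be any Hausdorff limit point of the sets $\{(\tau_{ir},\tau_{J_r(i),t}):i\le n\}\subseteq\K^2$. The first projection of $\mathcal R$ is $\K$, paired types have the same lag, and $f(\xi,\zeta)=f(\xi',\zeta')$ whenever $(\xi,\xi')$ and $(\zeta,\zeta')$ are in $\mathcal R$.

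Any map $\gamma:\K\to\K$ with graph in $\mathcal R$ therefore satisfies $\rho(\gamma\xi,\gamma\zeta)\ge\rho(\xi,\zeta)$. A map of a compact metric space into itself that decreases no distance is a surjective isometry \citep[Section 1.6]{burago2001}. So $\gamma$ is a symmetry and must be the identity. Every point of $\mathcal R$ lies on the graph of such a map, so $\mathcal R$ is the diagonal. This proves the second claim. \qed

\subsection{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:norm}}\label{app:asy}

\textit{Step 1: The weights detect conditional means.} Let $K_{ij}$ be the population version of either weight. For a bounded function $\xi_i$ of agent $i$'s variables and $j\ne i$,
\begin{equation}\label{eq:kern}
\E[K_{ij}\xi_i\xi_j]\ge0,\quad\text{with equality if and only if }\E[\xi\mid X,\tau_t,\tau_s]=0.
\end{equation}
This is a known property of Gaussian kernels \citep{christmann2010}, and the proof is short. The indicator in $K_{ij}$ splits the expectation into finitely many cells, so assume that $\xi$ vanishes outside one cell. There, $K_{ij}=\exp(-\|U_i-U_j\|^2)$, where $U=(X,p_t(\tau_t,\cdot),p_s(\tau_s,\cdot))$, or $U=X$ in the finite-type version. Within the cell, $U$ is a continuous one-to-one function of $(X,\tau_t,\tau_s)$ with values in a separable Hilbert space. Expanding the exponential gives
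\[
\E[K_{ij}\xi_i\xi_j]=\sum_{a\ge0}\frac{2^a}{a!}\big\|\E[\xi e^{-\|U\|^2}U^{\otimes a}]\big\|^2.
\]
If the sum is zero, dominated convergence gives $\E[\xi e^{-\|U\|^2}e^{\mathrm i\langle u,U\rangle}]=0$ for every $u$, and hence $\E[\xi\mid U]=0$. The converse is immediate.

\textit{Step 2: Consistency.} Let $\mathcal L$ be the set of $H$-Lipschitz functions on $\K$ bounded by $3H$. It is compact in the supremum norm. For every $\ell$, the function $L_\ell(\tau)=\min_j\{\ell_j+H\rho(\tau,\tau_{jt})\}$ is in $\mathcal L$. By Lemma~\ref{lem:rec}, $\hat L_\ell(i)-L_\ell(\tau_{it})$ and $\hat L_\ell(J_r(i))-L_\ell(\tau_{ir})$ are $o_p(1)$ uniformly in $\ell$, $i$, and $r$. The choice $\ell_j=\Lambda(\tau_{jt})$ gives $\|L_\ell-\Lambda\|_\infty=o_p(1)$.

Because of the factor $e^{-\|X\|^2}$, $\psi_i(b,L)$ is bounded and Lipschitz on $\Theta\times\mathcal L$ with deterministic constants. Let $\Omega(b,L)=\E[K_{ij}\psi_i(b,L)\psi_j(b,L)]$. Equation~\eqref{eq:codeg}, the law of large numbers for V-statistics, and a finite cover of $\Theta\times\mathcal L$ give $\sup_{b,\ell}|\Omega_n(b,\ell)-\Omega(b,L_\ell)|=o_p(1)$. Hence $\Omega(\hat\beta,L_{\hat\ell})=o_p(1)$.

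By~\eqref{eq:kern} and Theorem~\ref{thm:id}(a), the continuous function $\Omega$ is nonnegative and vanishes only where $b=\beta$ and $L-\Lambda$ is constant. By compactness, $\hat\beta\to\beta$ in probability and $\|L_{\hat\ell}-\Lambda-c_n\|_\infty=o_p(1)$ for bounded random constants $c_n$. These constants drop out of the limit of~\eqref{eq:ahat}, because $\E\psi(\beta,\Lambda)=0$. Lemma~\ref{lem:id}(b) then gives $\hat\alpha\to\alpha$, and Theorem~\ref{thm:cons} follows.

\textit{Step 3: Normality.} With finitely many types, \eqref{eq:codeg} and Lemma~\ref{lem:rec} imply that, with probability approaching one, $\hat\tau_{ir}=\tau_{ir}$ for all $i$ and $r$ up to one relabeling. The estimator does not depend on the labels, so the types may be treated as known. Consistency follows as in Step 2. The matrix $\Sigma$ is positive definite by~\eqref{eq:kern} and the statement on derivatives in Theorem~\ref{thm:id}(a).

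By the expansion in Step 1, $K_{ij}=\langle\varphi_i,\varphi_j\rangle$ for unit vectors $\varphi_i$ in a separable Hilbert space. The criterion at a parameter value $\vartheta'$ is thus $\|\bar g(\vartheta')\|^2$, where $\bar g(\vartheta')=n^{-1}\sum_i\psi_i(\vartheta')\varphi_i$. At the truth the summands are bounded and have mean zero, so $\|\bar g(\vartheta)\|=O_p(n^{-1/2})$. The second derivatives of $\bar g$ are bounded, and its first derivative at $\vartheta$ converges in probability to $\E[\dot\psi_j\varphi_j]$, whose Gram matrix is $\Sigma$. The truth is interior, so the first-order condition holds with probability approaching one. Expanding it gives
\[
\{\Sigma+o_p(1)\}(\hat\vartheta-\vartheta)=-\big\langle\E[\dot\psi_j\varphi_j],\bar g(\vartheta)\big\rangle+o_p(n^{-1/2}).
\]
Therefore $\hat\vartheta-\vartheta=n^{-1}\sum_iI_i+o_p(n^{-1/2})$. By~\eqref{eq:ahat},
\[
(\hat\alpha-\alpha)\,\frac1n\sum_i\psi_i(\hat\vartheta)y_{it}=\frac1n\sum_ie_i(\hat\vartheta)=\frac1n\sum_ie_i+\E[\dot e_j]'(\hat\vartheta-\vartheta)+o_p(n^{-1/2}),
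\]
so $\hat\alpha-\alpha=n^{-1}\sum_iI_i^\alpha+o_p(n^{-1/2})$. The vectors $(I_i',I_i^\alpha)'$ are i.i.d.\ and bounded, and they have mean zero by Lemma~\ref{lem:id}(b). The central limit theorem completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem[Auerbach(2022)]{auerbach2022} Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. \emph{Econometrica}, 90, 347--365.

\bibitem[Bierens(1982)]{bierens1982} Bierens, H. J. (1982). Consistent model specification tests. \emph{Journal of Econometrics}, 20, 105--134.

\bibitem[Bonhomme et~al.(2023)]{bonhomme2023} Bonhomme, S., Dano, K., and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

\bibitem[Borgs et~al.(2010)]{borgs2010} Borgs, C., Chayes, J., and Lov\'asz, L. (2010). Moments of two-variable functions and the uniqueness of graph limits. \emph{Geometric and Functional Analysis}, 19, 1597--1619.

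\bibitem[Burago et~al.(2001)]{burago2001} Burago, D., Burago, Y., and Ivanov, S. (2001). \emph{A Course in Metric Geometry}. American Mathematical Society.

\bibitem[Chamberlain(1980)]{chamberlain1980} Chamberlain, G. (1980). Analysis of covariance with qualitative data. \emph{Review of Economic Studies}, 47, 225--238.

\bibitem[Christmann and Steinwart(2010)]{christmann2010} Christmann, A. and Steinwart, I. (2010). Universal kernels on non-standard input spaces. \emph{Advances in Neural Information Processing Systems}, 23.

\bibitem[Dano(2023)]{dano2023} Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

\bibitem[Dobronyi et~al.(2021)]{dobronyi2021} Dobronyi, C., Gu, J., Kim, K., and Russell, T. M. (2021, revised 2026). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

\bibitem[Dom\'inguez and Lobato(2004)]{dominguez2004} Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica}, 72, 1601--1615.

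\bibitem[Gueyap Kounga(2023)]{gueyap2023} Gueyap Kounga, B. R. (2023). Identification and estimation of a semiparametric logit model using network data. arXiv:2310.07151.

\bibitem[Gueyap Kounga(2026)]{gueyap2026} Gueyap Kounga, B. R. (2026). Semiparametric dynamic logit model with endogenous networks. arXiv:2606.16230.

\bibitem[Honor\'e and Kyriazidou(2000)]{honore2000} Honor\'e, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica}, 68, 839--874.

\bibitem[Honor\'e and Weidner(2025)]{honore2025} Honor\'e, B. E. and Weidner, M. (2025). Moment conditions for dynamic panel logit models with fixed effects. \emph{Review of Economic Studies}. arXiv:2005.05942.

\bibitem[Kitazawa(2022)]{kitazawa2022} Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed effects logit models. \emph{Journal of Econometrics}, 229, 350--362.

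\bibitem[Kruiniger(2020)]{kruiniger2020} Kruiniger, H. (2020). Further results on the estimation of dynamic panel logit models with fixed effects. arXiv:2010.03382.

\bibitem[Lavergne and Patilea(2013)]{lavergne2013} Lavergne, P. and Patilea, V. (2013). Smooth minimum distance estimation and testing with conditional estimating equations: Uniform in bandwidth theory. \emph{Journal of Econometrics}, 177, 47--59.

\bibitem[Shin(2025)]{shin2025} Shin, S. (2025). Sufficient statistics for Markovian feedback processes and unobserved heterogeneity in dynamic panel logit models. arXiv:2511.02816.

\bibitem[Vershik(2004)]{vershik2004} Vershik, A. M. (2004). Random metric spaces and universality. \emph{Russian Mathematical Surveys}, 59, 259--295.

\bibitem[Zeleneev(2026)]{zeleneev2026} Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.

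\bibitem[Zhang et~al.(2017)]{zhang2017} Zhang, Y., Levina, E., and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 104, 771--783.

\end{thebibliography}

\end{document}
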